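# Gaussian Cutting-plane Methods and the Subgradient Complexity of Regularized Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal methods for regularized empirical risk minimization (ERM) are easy to distribute, because the machines only add up subgradients. For nondifferentiable losses, however, their standard dimension-free guarantee is $O(\kappa)$ subgradient evaluations, where $\kappa=1/(\lambda\epsilon)$ for regularization parameter $\lambda$ and accuracy $\epsilon$. We show that this is far from optimal for linear models with convex 1-Lipschitz scalar losses and instances in the unit ball. A deterministic method needs $\tilde O(\kappa^{1/2})$ evaluations on every data set. If the model has a bias feature and there are at least $\kappa^{2/3}$ instances, pairwise separated by a constant distance, a randomized method needs only $\tilde O(\kappa^{1/3})$. We prove a matching $\Omega(\kappa^{1/3})$ lower bound for support vector machines on such data when $\epsilon$ is small and $\lambda\le\epsilon/2$. For arbitrary convex Lipschitz functions of the vector of predictions, we determine the complexity up to logarithmic factors for every data matrix. All bounds count oracle calls, not arithmetic operations.

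## 1 Introduction

When training data are spread over several machines, primal batch methods are the simplest optimizers to deploy. Each machine evaluates its losses and their subgradients, and one round of communication sums the results. The machines keep no optimization state for individual instances, and the iterates do not depend on the data partition.

We study how many such evaluations are needed to solve

$$\min_{w\in\mathbb R^n}\quad f(w):=\frac\lambda2\|w\|^2+R(w),\qquad R(w):=\xi(X^Tw), \tag{1}$$

where $X$ is the data matrix and $\xi$ is a convex loss. The algorithm sees the data only through an *oracle* that returns $R(w)$ and a subgradient of $R$ at any requested point $w$. Our main example is

$$R(w)=\frac1l\sum_{i=1}^l\ell_i(x_i^Tw),\qquad \|x_i\|\le1,\qquad \ell_i\text{ convex and 1-Lipschitz}, \tag{2}$$

which includes the support vector machine (SVM).

For (2), let $\kappa=1/(\lambda\epsilon)$. Cutting-plane and bundle methods reach accuracy $\epsilon$ in $O(\kappa)$ calls [2, 3], the optimal rate for general nonsmooth problems [4]. To our knowledge, no better bound independent of $n$ and $l$ was known for this oracle. Faster rates have come from additional access to the loss, by smoothing it [6] or by applying an accelerated method to the dual problem [7]. Lee and Chang [1] give the slowness of primal methods on nondifferentiable objectives as a main reason for training SVMs through the dual.

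We show that this slowness is not forced by the information in the subgradients. The table summarizes the results for (2).

| Data | Upper bound | Lower bound |
|---|---|---|
| Arbitrary | $\tilde O(\kappa^{1/2})$ | $\Omega(\kappa^{1/3})$ |
| Bias feature, constant pairwise separation | $\tilde O(\kappa^{4/9})$ | $\Omega(\kappa^{1/3})$ |
| The same, with $l\ge\kappa^{2/3}$ | $\tilde O(\kappa^{1/3})$ | $\Omega(\kappa^{1/3})$ |

The lower bounds are worst-case bounds over each class, for small $\epsilon$ and $\lambda\le\epsilon/2$.

**Contributions.**

1. We analyze a center-of-gravity method under a Gaussian measure. Its complexity is governed by an effective dimension of $X$, although it never sees $X$. Over all convex Lipschitz $\xi$, the bound is optimal up to logarithms for every $X$ (Theorems 1 and 3).
2. We accelerate the method to a cube-root rate for smooth losses, in a way that tolerates large gradient errors (Lemma 2).
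3. We show that on separated data with a bias feature, polylogarithmically many subgradients give the gradient of a smoothed risk to accuracy $1/\sqrt l$ (Lemma 3). This yields the cube-root rate for nonsmooth losses (Theorem 2).
4. We prove the matching lower bound for the hinge loss, against randomized algorithms with unrestricted queries (Theorem 4).

**Notations.** Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. The singular values of $X$ are $s_1\ge s_2\ge\cdots$, padded with zeros. We write $P_V$ for the orthogonal projection onto $V$, and $e_i$ for coordinate vectors. A point $w$ is $\epsilon$-accurate if $f(w)-f^*\le\epsilon$. The notation $\tilde O$ hides powers of the logarithms of $\kappa$ and of the inverse failure probability. It hides no dependence on $n$ or $l$.

**Assumptions.** Each upper bound uses one of the following. The algorithms are given the numerical bounds that appear in their guarantees, and they work for any choice of subgradients by the oracle.

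**Assumption 1.** The function $\xi$ is convex and $L$-Lipschitz.

**Assumption 2.** The function $\xi$ is convex and has a $\rho$-Lipschitz gradient.

**Assumption 3.** The risk has the form (2), and the first coordinate of every $x_i$ equals $1/2$. For some $\vartheta,\chi\in(0,1]$ and every $i$, at most $\chi l$ indices $j$, including $i$, satisfy $\|x_i-x_j\|<\vartheta$.

The risk (2) satisfies Assumption 1 with $L=l^{-1/2}$ and $L^2\|X\|_F^2\le1$. If all instances are at distance at least $\vartheta$ from one another, we may take $\chi=1/l$.

**Organization.** Section 2 presents the framework and Section 3 its accelerated implementation. The guarantees are in Section 4. Sections 5 and 6 cover related works and applications, Section 7 discusses limitations, and Section 8 concludes. The proofs are in the appendix.

## 2 A Gaussian Cutting-plane Framework

The method minimizes a $\lambda$-strongly convex function $F$, which is either $f$ or a smoothed version of it. It runs in stages. A stage starts from $w^0$ with $F(w^0)-F^*\le\Delta$ and returns a point whose gap is at most $\Delta/2$. The first stage starts from the origin.

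Within a stage we use the rescaled objective

$$\varphi(u):=\frac{F(w^0+Du)-F^*}{\Delta},\qquad D:=\sqrt{2\Delta/\lambda}. \tag{3}$$

Its subgradients do not involve the unknown $F^*$. By strong convexity, its minimizer $u^*$ satisfies

$$\|u-u^*\|^2\le\varphi(u)\ \text{ for all }u,\qquad \varphi(0)\le1,\qquad\|u^*\|\le1. \tag{4}$$

Given an integer $m\ge1$ and a number $G\ge1$, put

$$\Lambda:=\lceil2\log(mG)\rceil+15,\qquad T:=600m\Lambda,\qquad \gamma:=\mathcal N\Big(0,\frac{I}{256m\Lambda}\Big). \tag{5}$$

We maintain a convex set $K$ and the mean $z$ of $\gamma$ conditioned on $K$. To *cut with* a vector $a$ is to replace $K$ by

$$K\cap\{u: a^T(u-z)\le0\}.$$

The classical center-of-gravity method measures $K$ by volume, so it pays for all $n$ directions. The measure $\gamma$ is narrow enough that directions in which the cuts are small are paid for only through $\|u^*\|$, however many of them there are.

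> **Algorithm 1: one stage**
>
> Set $K\leftarrow\mathbb R^n$, $x\leftarrow0$, $V\leftarrow\{0\}$.
>
> While fewer than $T$ cuts have been made, compute $z$. If $\|z\|>2$, cut with $z/\|z\|$. Otherwise proceed as follows.
>
> - **Variant I.** Set $y\leftarrow z$ and cut with the subgradient of $\varphi$ at $y$ given by the oracle.
> - **Variant II.** Obtain $(y,a)$ by the line search of Section 3.1 and apply the update of Section 3.2.
>
> Among the points $w^0+Dy$ so generated, return one with the smallest value of $f$.

## 3 Accelerated Implementation for Primal ERM

Variant II is applied when $\nabla\varphi$ is $M$-Lipschitz. It uses estimates of this gradient, whose required quality is stated in Section 4.2.

### 3.1 Line Search

We bisect the segment from $x$ to $z$, starting with $[t_-,t_+]=[0,1]$. At the midpoint $t$, obtain a gradient estimate $a$ at $x+t(z-x)$. If $a^T(z-x)\le-1/10$, set $t_-\leftarrow t$. Otherwise set $t_+\leftarrow t$.

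Stop when $t_+-t_-\le1/(1200Mm)$. Return $y=x+t_+(z-x)$ and the estimate $a$ obtained there. If $t_+=1$, first obtain an estimate at $z$.

### 3.2 Update Direction

The subspace $V$ collects directions of high curvature. If $\|P_{V^\perp}a\|^2\le m$, we cut with $a$. Otherwise we set

$$v:=\frac{P_{V^\perp}a}{\|P_{V^\perp}a\|},\qquad x':=y-\frac{v}{10m^{3/2}},$$

and obtain a gradient estimate $a'$ at $x'$.

- If $v^Ta'\ge\sqrt m/2$, take a *descent step*: $x\leftarrow x'$.
- Otherwise take an *enlargement step*: $V\leftarrow V+\operatorname{span}\{v\}$.

### 3.3 Smoothed Gradients from Subgradients

Under Assumption 3, adding $2te_1$ to $w$ increases every prediction by $t$. We can therefore smooth all losses by averaging along one line:

$$R_\eta(w):=\int R(w+2\eta te_1)\,\psi(t)\,dt,\qquad\psi(t):=\frac1{\pi\cosh t}. \tag{6}$$

A Riemann sum of subgradients with spacing $h$ approximates $\nabla R_\eta$ with error of order $h$, which is too large. However, the error of each instance oscillates rapidly as a function of its prediction. A small Gaussian displacement of $w$ makes the errors of separated instances almost uncorrelated, and extrapolation removes the smooth effect of that displacement.

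For a target accuracy $\delta$ and failure probability $p$, let $J=\lceil C_0\log(1/(\delta p))\rceil$, where $C_0$ is a sufficiently large absolute constant. Set

$$\beta:=\frac1{4J^2},\qquad h:=\min\Big\{\frac{\vartheta}{12J^3},\frac{\delta}{135J\sqrt\chi}\Big\},\qquad c_k:=(-1)^{k+1}\binom{2J}{J+k}\Big/\binom{2J}{J}.$$

Draw $g\sim\mathcal N(0,I)$. With $R'$ denoting the oracle's subgradient, form

$$\hat g:=\sum_{1\le|k|\le J}c_k\sum_{j\in\mathbb Z:\,|jh|\le J}h\,\psi(jh)\,R'\big(w+\eta(2jh\,e_1+k\beta g)\big). \tag{7}$$

The procedure also receives a reference point $w'$. It draws $\Theta(\log(1/p))$ independent copies of (7), and calls a copy *central* if more than half of the copies are within $2\delta/3$ of it. It returns the central copy that minimizes $\hat g^T(w'-w)$, or any copy if none is central.

### 3.4 Cost per Iteration

One oracle call takes one pass over the data and one summation of $n+1$ numbers across the machines. An iteration of Variant I makes at most one call. An iteration of Variant II uses $O(\log(Mm))$ estimates. The calls within one estimate are nonadaptive, but we count each of them separately.

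The mean $z$ lies in the span of the cuts, so it is a log-concave integral in at most $T$ dimensions and needs no access to the data. Such means can be approximated by random walks [10]. We assume that they are computed exactly.

## 4 Analysis

Our analysis has four parts. We treat general Lipschitz losses, then smooth losses, then nonsmooth losses on separated data, and finally lower bounds.

### 4.1 Convergence for General Lipschitz Losses

Both variants rest on the following limit on the number of valid cuts.

**Lemma 1.** *Let $a_1,\dots,a_T$ be successive cuts made at the means $z_1,\dots,z_T$, with the parameters (5). There is no pair consisting of a point $\|u^*\|\le1$ and a subspace $V$ of dimension at most $m$ such that, for all $t$,*

$$a_t^T(u^*-z_t)\le-\frac18,\qquad\|a_t\|\le G,\qquad\|P_{V^\perp}a_t\|^2\le m. \tag{8}$$

The subspace need not be known to the algorithm. Under Assumption 1, define the effective dimension

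$$d_\epsilon:=\#\{j\ge1: L^2s_j^2\ge j\lambda\epsilon\}.$$

Since $js_j^2\le\|X\|_F^2$, we have $d_\epsilon^2\le L^2\|X\|_F^2/(\lambda\epsilon)$.

**Theorem 1.** *Let Assumption 1 hold, let $\kappa\ge\max\{2,L^2\|X\|_F^2/(\lambda\epsilon)\}$, and let $d$ be an integer with $d_\epsilon\le d\le\sqrt\kappa$. Variant I with $m=81(d+1)$ and $G=9\sqrt\kappa$ finds an $\epsilon$-accurate point in $O((d+1)\log^2\kappa)$ oracle calls. In particular, $O(\sqrt\kappa\log^2\kappa)$ calls always suffice.*

### 4.2 Convergence for Smooth Losses with Inexact Gradients

We require every estimate $a$ at a point $y$, made when the current iterate is $x$, to satisfy

$$\|a-\nabla\varphi(y)\|\le\sqrt m/20, \tag{9a}$$

$$a^T(u^*-y)\le-\varphi(y)+(1+\|u^*-y\|)/80, \tag{9b}$$

$$a^T(x-y)\le\varphi(x)-\varphi(y)+1/(100m)+\|x-y\|/40. \tag{9c}$$

The error may thus be large in norm, provided that the subgradient inequality nearly holds toward $u^*$ and $x$.

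**Lemma 2.** *Let $F$ have the form (1) with a loss satisfying Assumption 2, and suppose $f\le F\le f+\Delta/5$. For $\kappa_s\ge\max\{2,\rho\|X\|_F^2/\lambda\}$, set*

$$M=2+2\kappa_s,\qquad m=\lceil(2\kappa_s)^{1/3}\rceil,\qquad G=4M.$$

*If $F(w^0)-F^*\le\Delta$ and all estimates satisfy (9), a stage of Variant II returns $w$ with $F(w)-F^*\le\Delta/2$. It uses $O(\kappa_s^{1/3}\log^2\kappa_s)$ estimates and values of $f$.*

Exact gradients satisfy (9), so taking $F=f$ gives the following.

**Corollary 1.** *Under Assumption 2, if $f(0)-f^*\le\Delta_0$ and $\Delta_0\ge2\epsilon$, then $O(\kappa_s^{1/3}\log^2\kappa_s\,\log(\Delta_0/\epsilon))$ oracle calls suffice deterministically.*

### 4.3 Convergence Improvement on Separated Data

The next lemma supplies the estimates for nonsmooth losses.

**Lemma 3.** *Let Assumption 3 hold, and fix $\eta>0$, $\delta,p\in(0,1/2)$ and points $w,w'$. The procedure of Section 3.3 makes $(1/\vartheta+\sqrt\chi/\delta)\,\mathrm{polylog}(1/(\delta p))$ oracle calls. With probability at least $1-p$, its output satisfies*

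$$\|\hat g-\nabla R_\eta(w)\|\le\delta, \tag{10a}$$

$$\hat g^T(v-w)\le R_\eta(v)-R_\eta(w)+\eta+\delta^2\|v-w\|\quad\text{for all }v, \tag{10b}$$

$$\hat g^T(w'-w)\le R_\eta(w')-R_\eta(w)+\delta^2(2\eta+\|w'-w\|). \tag{10c}$$

The last two inequalities involve $\delta^2$ rather than $\delta$. The reason is that an instance contributes noise only where it also contributes curvature. Combining Lemmas 2 and 3 gives our main upper bound.

**Theorem 2.** *Let Assumption 3 hold and let $\kappa=1/(\lambda\epsilon)\ge2$. For every $p\in(0,1/2)$, a randomized algorithm finds an $\epsilon$-accurate point with probability at least $1-p$ using*

$$\tilde O\Big(\frac{\kappa^{1/3}}{\vartheta}+\kappa^{2/3}\sqrt\chi\Big)$$

*oracle calls.*

**Corollary 2.** *Suppose in addition that the instances are pairwise separated by a fixed positive constant. If $l\ge\kappa^{2/3}$, then $\tilde O(\kappa^{1/3})$ calls suffice. For every $l$, $\tilde O(\kappa^{4/9})$ calls suffice.*

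For $l\ge\kappa^{4/9}$, this is Theorem 2 with $\chi=1/l$. For smaller $l$, use Theorem 1 and $d_\epsilon\le\operatorname{rank}X\le l$.

### 4.4 Lower Bounds

The following results apply to randomized algorithms that may query anywhere and must return an $\epsilon$-accurate point with probability at least $2/3$. The oracle's rule for choosing subgradients is specified in the proofs.

**Theorem 3.** *Fix any $X,L,\lambda,\epsilon$ with $d_\epsilon\ge16$. An algorithm that succeeds for every $\xi$ satisfying Assumption 1 needs more than $d_\epsilon/100$ calls in the worst case, even if it knows $X$.*

The loss in Theorem 3 is not a sum of scalar losses. The next theorem treats the SVM itself.

**Theorem 4.** *There are absolute constants $c,\epsilon_0>0$ such that the following holds whenever $0<\epsilon\le\epsilon_0$ and $0<\lambda\le\epsilon/2$. Let $\kappa=1/(\lambda\epsilon)$. There is a family of hinge-loss problems satisfying Assumption 3 with*

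$$\kappa\le l=O(\kappa),\qquad\vartheta=1/2,\qquad\chi=1/l,$$

*on which every successful algorithm needs at least $c\kappa^{1/3}$ calls in the worst case.*

## 5 Related Works

Joachims et al. [2] and Teo et al. [3] proved the $O(\kappa)$ rate for cutting-plane methods that query the minimizer of their model. Zhang et al. [5] gave examples on which such methods need $\Omega(1/\epsilon)$ iterations, and obtained a faster method by using the structure of the objective. Their lower bound concerns those methods and not the oracle. Randomized smoothing [18] reduces the number of sequential rounds for general nonsmooth functions, but not the total number of subgradients.

The center-of-gravity method is due to Levin and Newman [8]. Our comparison with a shifted Gaussian follows PAC-Bayesian margin bounds, and centers of log-concave posteriors have also been used in classification [11]. Guzmán [21] asked about oracle complexity when the geometry of the domain differs from that of the objective. Loginov et al. [22] recently studied such a mismatch on the $\ell_1$ ball. Theorem 1 concerns a related effect, with a geometry that is induced by the data and hidden from the algorithm.

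Cube-root rates are known under stronger access. Jin et al. [14] trade full gradients against queries to individual smooth losses. Karmarkar et al. [13] solve matrix games and margin problems with few matrix-vector products, and Kornowski and Shamir [15] prove deterministic lower bounds in that model. A matrix-vector algorithm sees $X^Tw$ and can request $X\alpha$ for any $\alpha$, neither of which our oracle provides. Charging failed steps to the Frobenius norm, as in our enlargement step, resembles the argument of [13]. A line search between a descent iterate and a localization center appears in geometric descent [12].

Lemma 3 combines two classical tools, Poisson summation and extrapolation. Theorem 3 adapts the hidden-sign construction of Braun et al. [17]. Theorem 4 adapts the smallest-eigenvalue argument of Braverman et al. [16] to two-sided queries and the hinge loss.

## 6 Applications

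### 6.1 Binary Classification and Regression

The hinge loss, the absolute loss and the loss of support vector regression all fit (2). In the parametrization $\frac12\|w\|^2+C\sum_i\ell_i$ of [1], dividing by $Cl$ gives $\lambda=1/(Cl)$. For accuracy $\epsilon$ in this averaged objective, the classical bound is $O(Cl/\epsilon)$.

Theorem 1 improves it to $\tilde O((Cl/\epsilon)^{1/2})$. With a bias feature and constant separation, Corollary 2 gives $\tilde O((Cl/\epsilon)^{1/3})$ for every $\epsilon\ge C/\sqrt l$. The logistic and squared-hinge losses are covered by Corollary 1, without a bias feature or separation.

### 6.2 Multi-class Classification and Structured Prediction

In a structured SVM, instance $i$ has loss $\max_y\{\Delta_i(y)-w^T\phi_i(y)\}$. One oracle call consists of one exact loss-augmented inference per instance.

Suppose that, for each $i$, the vectors $\phi_i(y)$ have norm at most one and span at most $c$ dimensions. Let $X_i$ be an orthonormal basis of their span, and let $X=[X_1,\dots,X_l]$. The averaged loss satisfies Assumption 1 with $L^2\|X\|_F^2\le c$. Hence $\tilde O(\sqrt{c/(\lambda\epsilon)})$ inference rounds suffice, which improves on [2] when $c\ll1/(\lambda\epsilon)$.

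With $Q$ classes we have $c\le Q$. For first-order tagging of sequences of length $s$ with $Q$ tags we have $c\le sQ^2$, although there are $Q^s$ outputs.

## 7 Discussion

We do not determine the exponent for SVMs on arbitrary data, where it lies between $1/3$ and $1/2$. The separation assumption enters only in Lemma 3, because nearly identical instances can have identical quadrature errors that do not cancel.

The constants and logarithmic factors are large, and we make no claim of practical speed. The lower bounds concern the subgradient oracle and do not apply to arbitrary communication protocols.

## 8 Conclusions

Subgradients of the empirical risk carry more information than the general theory of nonsmooth optimization suggests. For normalized linear models with Lipschitz scalar losses, they suffice for a square-root rate on every data set. With a bias feature and enough separated instances, they suffice for a cube-root rate, which is optimal up to logarithms in the range of Theorem 4.

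## Appendix A Proofs

### A.1 Proof of Lemma 1

Suppose (8) holds, and let $K$ be the final set. Under a log-concave density, every halfspace containing the mean has probability at least $1/e$ [9]. Hence

$$\gamma(K)\le(1-1/e)^T\le e^{-0.45T}.$$

Put $s^2=1/(256m\Lambda)$ and $\nu=\mathcal N(u^*,\,s^2P_{V^\perp}+s^2G^{-2}P_V)$. Under $\nu$, the variable $a_t^T(u-u^*)$ is a centered Gaussian with variance at most $s^2(m+1)\le1/(128\Lambda)$. It exceeds $1/8$ with probability at most $e^{-\Lambda}$. Since $e^{\Lambda/2}\ge\max\{1200m,\Lambda\}$, a union bound gives $\nu(K)\ge1-Te^{-\Lambda}\ge1/2$.

The relative entropy of the two Gaussians is

$$\mathrm{KL}(\nu\|\gamma)=\frac{\|u^*\|^2}{2s^2}+\frac{\dim V}2\big(G^{-2}-1+2\log G\big)\le129m\Lambda.$$

On the other hand, data processing gives

$$\mathrm{KL}(\nu\|\gamma)\ge\nu(K)\log\frac1{\gamma(K)}-\log2\ge135m\Lambda-\log2,$$

a contradiction. ∎

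### A.2 Proof of Theorem 1

We have $f(0)-f^*\le L^2s_1^2/(2\lambda)\le\kappa\epsilon/2$. So $O(\log\kappa)$ stages, each with $\Delta>\epsilon$, suffice.

In one stage, let $V$ be spanned by the leading $d$ left singular vectors of $X$, or let $V=\mathbb R^n$ if $d\ge n$. Subtracting the optimality condition at $u^*$, we can write any subgradient of $\varphi$ at $z$ as

$$a=2(z-u^*)+\frac D\Delta X(\alpha-\alpha^*),\qquad\|\alpha\|,\|\alpha^*\|\le L.$$

Here $(D/\Delta)^2\le2/(\lambda\epsilon)$, and $L^2s_{d+1}^2<(d+1)\lambda\epsilon$ because $d\ge d_\epsilon$. For $\|z\|\le2$ we therefore have

$$\|a\|\le6+2\sqrt{2\kappa}\le G,\qquad\|P_{V^\perp}a\|\le6+2\sqrt{2(d+1)}\le\sqrt m.$$

If $\varphi(z)>1/2$, convexity gives $a^T(u^*-z)<-1/2$. A cut with $z/\|z\|$ at $\|z\|>2$ also satisfies (8).

By Lemma 1, some queried point must have $\varphi\le1/2$. The stage thus halves the gap in at most $T=O((d+1)\log\kappa)$ calls. ∎

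### A.3 Proof of Lemma 2

For every unit vector $v$ and $t>0$, Assumption 2 and (3) give

$$v^T\big(\nabla\varphi(y)-\nabla\varphi(y-tv)\big)\le t\Big(2+\frac{2\rho}\lambda\|X^Tv\|^2\Big), \tag{11}$$

and $\nabla\varphi$ is $M$-Lipschitz. We show inductively that $\varphi(x)$ never increases, so that $\|x-u^*\|\le1$ by (4).

*Line search.* Since $\|z\|\le2$, we have $\|z-x\|\le4$, and the segment lies within distance 3 of $u^*$. If an estimate at $y=x+t(z-x)$ has $a^T(z-x)\le-1/10$, then (9c) gives

$$\frac t{10}\le\varphi(x)-\varphi(y)+\frac1{100m}+\frac t{10}.$$

Hence the value at $t_-$ is at most $\varphi(x)+1/(100m)$. The derivative along the segment is at most $12M$ in absolute value. The returned pair therefore satisfies

$$\varphi(y)\le\varphi(x)+\frac1{50m},\qquad a^T(z-y)\ge-\frac1{10}. \tag{12}$$

*Descent steps.* By (9a), $v^T\nabla\varphi(x')\ge0.45\sqrt m$. Convexity and (12) give

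$$\varphi(x')\le\varphi(y)-\frac{0.045}m\le\varphi(x)-\frac1{40m}.$$

This completes the induction and limits the number of descent steps to $40m$.

*Enlargement steps.* Here $v^Ta>\sqrt m$ and $v^Ta'<\sqrt m/2$. By (9a), the left side of (11) with $t=1/(10m^{3/2})$ exceeds $0.4\sqrt m$. Thus

$$\frac{2\rho}\lambda\|X^Tv\|^2\ge4m^2-2\ge m^2.$$

The added directions are orthonormal, so these quantities sum to at most $2\kappa_s\le m^3$. There are at most $m$ enlargement steps.

*Cuts.* The stage therefore ends within $T+41m$ iterations, which gives the stated cost. Let $V$ be the final subspace. Each gradient cut has $\|P_{V^\perp}a\|^2\le m$ and $\|a\|\le3M+\sqrt m/20\le G$. By (9b) and (12),

$$a^T(u^*-z)\le-\varphi(y)+\frac1{20}+\frac1{10}.$$

If every $y$ had $\varphi(y)\ge0.3$, all cuts would satisfy (8), contrary to Lemma 1. So some $y$ has $\varphi(y)<0.3$. Selecting by $f$ instead of $F$ loses at most $0.2$. ∎

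### A.4 Proof of Lemma 3

We use the following properties of the density $\psi$:

- $\psi\le1/\pi$ and $|\psi'|\le\psi$.
- It is analytic near the strip $|\operatorname{Im}z|\le1$, where $|\psi(z)|\le2\psi(\operatorname{Re}z)$.
- Its Fourier transform is $1/\cosh(\pi\omega/2)$.

Let $D_i(t)=\ell_i'(x_i^Tw+\eta t)$, using right derivatives. This function is nondecreasing with values in $[-1,1]$. Define

$$S_i(z):=\int D_i(z+t)\psi(t)\,dt,\qquad E_i(z):=\sum_{j\in\mathbb Z}h\psi(jh)D_i(z+jh)-S_i(z).$$

Then $\nabla R_\eta(w)=\frac1l\sum_iS_i(0)x_i$. Since $S_i'(z)=\int\psi(r-z)\,dD_i(r)$, the numbers $q_i:=S_i'(0)$ satisfy

$$0\le q_i\le1,\qquad e^{-|z|}q_i\le S_i'(z)\le e^{|z|}q_i. \tag{13}$$

*Step 1: size of the quadrature error.* By Poisson summation and $h\le1/J$, the total weight $\sum_jh\psi(jh)$ is within $e^{-J}$ of one. As $\psi$ is monotone on each half-line, for every real $u$,

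$$\Big|\sum_{jh\ge u}h\psi(jh)-\int_u^\infty\psi\Big|\le h\psi(u)+e^{-J}.$$

Write $D_i(t)=D_i(-\infty)+\int\mathbf 1\{t\ge r\}\,dD_i(r)$ and apply this bound with $u=r-z$. We obtain

$$|E_i(z)|\le hS_i'(z)+3e^{-J}. \tag{14}$$

*Step 2: Gaussian averaging removes the error.* Let $\tau=\beta\vartheta/3$, so that $Jh\le\tau\le1$. We claim that

$$|\mathbb E\,E_i(Z)|\le e^{-J}\quad\text{for every Gaussian }Z\text{ of variance at least }\tau^2. \tag{15}$$

By conditioning on an independent summand, we may assume that the variance equals $\tau^2$. Let $N_\tau$ be the centered Gaussian density with that variance, and put $H_y(t)=\psi(t)N_\tau(y-t)$. Since $|D_i|\le1$, Poisson summation gives

$$|\mathbb E\,E_i(Z)|\le\int\Big|\sum_jhH_y(jh)-\int H_y\Big|\,dy\le\sum_{k\ne0}\int|\widehat{H_y}(2\pi k/h)|\,dy.$$

On the lines $\operatorname{Im}z=\pm\tau$ we have $|H_y(z)|\le2e^{1/2}H_y(\operatorname{Re}z)$. Shifting the contour yields $|\widehat{H_y}(\omega)|\le4e^{-\tau|\omega|}\int H_y$. The last sum is thus at most $8\sum_{k\ge1}e^{-2\pi kJ}\le e^{-J}$, proving (15).

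*Step 3: extrapolation.* Put $g_i=x_i^Tg$, a nondegenerate Gaussian of variance at most one. Almost surely all losses are differentiable at all query points of (7). Hence

$$\hat g-\nabla R_\eta(w)=\frac1l\sum_i\zeta_ix_i,$$

where $\zeta_i$ is a function of $g_i$ alone. Since $|c_k|\le1$, we have $|\zeta_i|=O(J)$.

The function $S_i$ is analytic and bounded by 2 on the strip, so $|S_i^{(2J)}|\le2(2J)!$ on the real line. The mean value formula for the central difference of order $2J$ gives, when $|g_i|\le J$,

$$\Big|\sum_{1\le|k|\le J}c_kS_i(k\beta g_i)-S_i(0)\Big|\le2(2J)!\,|\beta g_i|^{2J}\le2\cdot4^{-J}.$$

The nodes with $|jh|>J$ have total weight $O(e^{-J})$, and $\Pr(|g_i|>J)\le2e^{-J^2/2}$. Therefore $\zeta_i$ differs from $\sum_kc_kE_i(k\beta g_i)$ by a variable of $L^2$ norm $O(Je^{-J})$.

When $|g_i|\le J$ we also have $|k\beta g_i|\le1/4$. So (13) and (14) give

$$|\zeta_i|\le3Jhq_i+r_i,\qquad r_i\ge0,\qquad\mathbb Er_i^2=O(J^2e^{-2J}). \tag{16}$$

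*Step 4: decorrelation.* For any real $c$, the first coordinate of $x_i-cx_j$ is $(1-c)/2$. It follows that

$$\|x_i-x_j\|\le\|x_i-cx_j\|+|1-c|\le3\|x_i-cx_j\|.$$

If $\|x_i-x_j\|\ge\vartheta$, the conditional variance of $k\beta g_i$ given $g_j$ is therefore at least $\tau^2$. By (15) and Step 3, $|\mathbb E\zeta_i\zeta_j|=O(J^2e^{-J})$.

Take any vectors or scalars $v_i$ of norm at most one. For the remaining pairs use

$$2|\zeta_i\zeta_jv_i^Tv_j|\le\zeta_i^2\|v_i\|^2+\zeta_j^2\|v_j\|^2.$$

Each index has at most $\chi l$ such partners. From (16), $q_i\le1$ and $18J^2h^2\chi\le\delta^2/1000$, we obtain, for $C_0$ large enough,

$$\mathbb E\Big\|\frac1l\sum_i\zeta_iv_i\Big\|^2\le\frac{\delta^2}{1000}\cdot\frac1l\sum_iq_i\|v_i\|^2+\frac{\delta^4}{1000}. \tag{17}$$

Taking $v_i=x_i$ shows that one copy has error at most $\delta/3$ with probability at least $0.98$.

*Step 5: subgradient inequalities.* For a point $v\ne w$, put

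$$t_i=\frac{x_i^T(v-w)}\eta,\qquad H=\frac{\|v-w\|}\eta,\qquad Y=\frac1l\sum_i\zeta_it_i.$$

By (13) and the inequality $e^{-t}-1+t\ge t^2/(2+t)$ for $t\ge0$,

$$B:=\frac{R_\eta(v)-R_\eta(w)-\nabla R_\eta(w)^T(v-w)}\eta\ge\frac1l\sum_i\frac{q_it_i^2}{2+|t_i|}. \tag{18}$$

Moreover, $\hat g^T(v-w)=R_\eta(v)-R_\eta(w)+\eta(Y-B)$.

For $v=w'$, apply (17) with $v_i=t_i/H$. This gives

$$\mathbb EY^2\le\frac{\delta^2(2+H)B+\delta^4H^2}{1000}\le\frac{(B+\delta^2(2+H))^2}{1000}.$$

So one copy satisfies (10c) with probability at least $0.999$.

For (10b), note that $3Jh\le1/3$ and $|t|/3\le t^2/(2+|t|)+1/3$. By (16) and (18),

$$Y\le B+\frac13+\frac Hl\sum_ir_i$$

simultaneously for all $v$. Thus (10b) fails with probability $O(J^2e^{-2J}/\delta^4)$.

*Step 6: selection.* With probability at least $1-p$, all copies satisfy (10b), and more than half both satisfy (10c) and have error at most $\delta/3$. The latter copies are central, and every central copy has error at most $\delta$. The central copy minimizing $\hat g^T(w'-w)$ therefore satisfies all of (10). Each copy uses $O(J^2/h)$ calls. ∎

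### A.5 Proof of Theorem 2

Take $\eta=\epsilon/160$ and $F=\frac\lambda2\|\cdot\|^2+R_\eta$. Jensen's inequality and $\int|t|\psi\le2$ give $f\le F\le f+2\eta$. By (13), the smoothed loss satisfies Assumption 2 with $\rho=1/(l\eta)$. We may therefore take $\kappa_s=160\kappa$, so that $\kappa^{1/3}\le m\le8\kappa^{1/3}$.

Start with $\Delta=1/(2\lambda)$, which bounds $F(0)-F^*$, and run stages while $\Delta>\epsilon/2$. In each stage,

$$D/\Delta\le2\sqrt\kappa,\qquad\eta/\Delta\le1/80.$$

To estimate $\nabla\varphi(y)$, apply Lemma 3 with $w=w^0+Dy$, $w'=w^0+Dx$ and $\delta=\kappa^{-1/3}/40$. Return $a=(D/\Delta)(\lambda w+\hat g)$. We have

$$\frac{D\delta}\Delta\le\frac{\sqrt m}{20},\qquad\frac{D\delta^2}\Delta\le\frac1{800},\qquad\frac{2\eta\delta^2}\Delta\le\frac1{100m}.$$

Together with convexity of the regularizer, these show that (10) implies (9).

By Lemma 2, $O(\kappa^{1/3}\log^3\kappa)$ estimates suffice over all stages. Stop the algorithm if it exceeds this number, and divide the failure probability $p$ among the estimates. Each estimate uses fresh randomness and costs $\tilde O(1/\vartheta+\kappa^{1/3}\sqrt\chi)$ calls. If none fails, the output has $f-f^*\le\epsilon/2+2\eta\le\epsilon$. ∎

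### A.6 Proof of Theorem 3

Let $d=\lfloor d_\epsilon/4\rfloor\ge d_\epsilon/5$, and let $X=\sum_js_ju_jv_j^T$ be a singular value decomposition. For uniformly random signs $\sigma_1,\dots,\sigma_d$, define

$$\xi(z)=Ls_d\max_{j\le d}\frac{\sigma_jv_j^Tz}{s_j},\qquad\text{so that}\qquad R(w)=Ls_d\max_{j\le d}\sigma_ju_j^Tw.$$

This loss is $L$-Lipschitz. Minimizing along $-\sum_j\sigma_ju_j$ gives $f^*\le-L^2s_d^2/(2\lambda d)\le-2\epsilon$. An $\epsilon$-accurate point thus has $R(w)<0$, and so it determines every sign.

The oracle scans the indices in decreasing order of $|u_j^Tw|$, breaking ties by index. It stops at the first $j$ with $\sigma_ju_j^Tw\ge0$, which is a maximizer, and returns the gradient of that piece. If there is no such $j$, it has read all signs and uses the first maximizer.

Each newly read sign ends the scan with probability at least $1/2$. So $N$ calls read at most $2N$ signs in expectation, and unread signs remain uniform. If $N\le d/20$, Markov's inequality bounds the success probability by $1/5+2^{-d/2}<2/3$. ∎

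### A.7 Proof of Theorem 4

Put $t=10^{-4}$, $k=\lfloor(t^2\kappa/648)^{1/3}\rfloor$ and $\mu=20t/k$. Choosing $\epsilon_0\le1/9$ small makes $k$ as large as needed below.

*The instances.* Let $\Sigma$ be a multiset of $O(k^2)$ vectors in $\{\pm k^{-1/2}\}^k$ that is closed under negation and has four-wise independent uniform coordinates [20]. The second and fourth moments and Hölder's inequality give

$$\frac{\|z\|}{\sqrt{3k}}\le\mathbb E_{\sigma\in\Sigma}|\sigma^Tz|\le\frac{\|z\|}{\sqrt k}. \tag{19}$$

Let $l=3|\Sigma|\lceil\kappa/|\Sigma|\rceil$. For a $k\times k$ matrix $A$, define $x_i=\frac12(1,a_i,e_i)\in\mathbb R^{1+k+l}$ as follows.

- Two thirds of the instances have label $+1$ and $a_i=A^T\sigma/3$, with each $\sigma\in\Sigma$ used equally often.
- The others have label $-1$ and $a_i=-\mu e_1$.

If the operator norm of $A$ is at most 3, Assumption 3 holds with $\vartheta=1/2$ and $\chi=1/l$. The oracle uses slope zero at the kink of each hinge.

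Write $w=2(b,u,\pi)$, and let $R_0(b,u)$ be the risk at $\pi=0$. Using $2\max\{0,z\}=z+|z|$ and the symmetry of $\Sigma$, we get

$$R_0(b,u)=\frac{1-b+\mathbb E|1-b-\sigma^TAu/3|+\max\{0,1+b-\mu u_1\}}3\ge\frac23+\frac{\mathbb E|\sigma^TAu|}9-\frac{\mu u_1}3. \tag{20}$$

The coordinates $\pi$ have little effect:

$$f(w)\ge R_0(b,u)-\frac{\|\pi\|}{\sqrt l}+2\lambda\|\pi\|^2\ge R_0(b,u)-\frac\epsilon8. \tag{21}$$

*What an accurate point certifies.* Call $A$ *good* if $\|A\|\le3$, its least singular value is at most $t/k$, and a corresponding unit right singular vector $v$ has $v_1\ge1/(20\sqrt k)$.

For good $A$, take $b=1$, $\pi=0$ and $u=rv$ with $r=18\epsilon k^{3/2}/t$. Then

$$\mu u_1\ge18\epsilon,\qquad\mathbb E|\sigma^TAu|\le18\epsilon,\qquad2\lambda r^2\le\epsilon.$$

Since $2\lambda\le\epsilon$ and $18\epsilon\le2$, the equality in (20) gives

$$f^*\le2\epsilon+\frac23+2\epsilon-6\epsilon=\frac23-2\epsilon.$$

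By (21), an $\epsilon$-accurate point has $R_0<2/3$. By (19) and (20), it satisfies

$$\|Au\|<104\,t\,u_1/\sqrt k. \tag{22}$$

*A Gaussian matrix.* Let $A$ have independent $\mathcal N(0,1/k)$ entries. Run an algorithm for at most $N\le k/100-1$ calls, and let $\mathcal E$ be the event that its output satisfies (22).

On $\mathcal E$, the first column of $A$ is within $104t/\sqrt k$ of the span of the others. That distance is distributed as $|\mathcal N(0,1)|/\sqrt k$, so $\Pr(\mathcal E)\le0.01$.

Each oracle call can be answered using one product with $A$ and one with $A^T$. One further product with $A$ decides $\mathcal E$. Let $V$ be the span of the vectors multiplied by $A$. Make additional products with $A^T$, so that the span $U$ of the vectors multiplied by $A^T$ contains $AV$ and has dimension $j=\lceil k/50\rceil$.

These are adaptively chosen linear measurements of a Gaussian matrix. Conditionally on their results and on the algorithm's randomness, the block $\tilde A$ of $A$ from $V^\perp$ to $U^\perp$ still has independent $\mathcal N(0,1/k)$ entries.

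The transcript determines $W=\ker(P_UA)$, which almost surely has dimension $k-j$. For $z\in W$ we have $Az=\tilde AP_{V^\perp}z$, because $AV\subseteq U$. As $A$ is almost surely invertible, $P_{V^\perp}$ is injective on $W$. It is also a contraction, so

$$s_{\min}(A)\le s_{\min}\big(\tilde A|_{P_{V^\perp}W}\big). \tag{23}$$

Conditionally on the transcript, the matrix on the right is a square Gaussian matrix of order $k-j$.

Edelman [19] proved that a standard real Gaussian matrix $G_r$ of order $r$ satisfies

$$\Pr\big(\sqrt r\,s_{\min}(G_r)\le x\big)\longrightarrow\Phi(x):=1-e^{-x-x^2/2}\qquad(r\to\infty).$$

Let $\mathcal S=\{s_{\min}(A)\le t/k\}$, so that $\Pr(\mathcal S)\to\Phi(t)>0$. By (23), the probability of $\mathcal S$ given the transcript is at least a deterministic quantity tending to $\Phi(t\sqrt{0.98})$. Concavity of $\Phi$ makes this limit at least $\sqrt{0.98}\,\Phi(t)$. For large $k$, therefore,

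$$\Pr(\mathcal S\cap\mathcal E^c)\ge0.98\cdot0.99\,\Pr(\mathcal S),\qquad\text{so}\qquad\Pr(\mathcal E\mid\mathcal S)\le0.03.$$

Given $\mathcal S$, the least right singular vector is uniform on the sphere up to sign. Also $\Pr(\|A\|>3)\le e^{-k/2}$. Hence $A$ is good with conditional probability at least $0.9$ for large $k$.

An algorithm succeeding with probability $2/3$ on every good $A$ would thus have $\Pr(\mathcal E\mid\mathcal S)\ge0.6$, a contradiction. It must make more than $k/100-1=\Omega(\kappa^{1/3})$ calls. ∎
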